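# How Often Can Data Be Resold? The Capacity of Efficient Data Markets with Partial Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data source can sell one reading to many aggregators. If the aggregators pay for quality by comparing readings with one another, their contracts interfere. Westenbroek, Dong, Ratliff and Sastry showed that a market in which everyone buys from everyone is inefficient for this reason. Exclusive contracts restore efficiency, but then nothing is resold.

We ask how much resale an efficient market can carry. Suppose there are $N$ sources, and each aggregator needs $k$ of them to fit a $d$-dimensional model. The largest number of aggregators compatible with an efficient equilibrium is $(1-o(1))N^2/(dk)$ when $1\ll k\le N^{1-\epsilon}$. It is $\frac1d\sum_{i\ge1}(N-ik)_++o(N)$ when $k\ge\epsilon N$. For mean estimation with power-law effort, we also determine, up to constant factors, the least welfare loss of a market that exceeds this capacity.

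## I. Introduction

Copying a reading is free, but checking its quality is difficult. An aggregator who cannot observe the effort of a source must judge its reading against readings from other sources. These act as referees, and their noise lowers the payment to the source being judged.

This creates an opportunity for other aggregators. By pushing a rival's referees to work harder, an aggregator raises what the rival pays to a source they share, and can then pay that source less herself. Westenbroek, Dong, Ratliff and Sastry [1] showed that this coupling destroys efficiency when all data is shared. They also observed that the market is efficient when each source has one buyer. It is natural to ask what lies between these extremes: *how many times can each reading be sold before efficiency must be lost?*

We show that each reading can be sold a number of times proportional to the number of sources, provided the referees are chosen well. For example, suppose each aggregator estimates a mean from half of the $N$ sources. Exclusive contracts accommodate two aggregators. With the usual leave-one-out sample mean as the benchmark, no efficient assignment accommodates more once $N$ is large. With suitable referees the number is $N/2+o(N)$, and this is optimal.

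We also ask whether the capacity still matters if a small welfare loss is tolerated. Let the variance of a reading decay like $e^{-\alpha}$ in the effort $e$, and let each aggregator estimate a mean from a fixed fraction of the sources. For $\alpha\le1$, the capacity is a sharp threshold for approximate efficiency among the equilibria studied in [1]. For $\alpha>1$, the distortion can be concentrated on a few sources. The relative loss can then be made to vanish exactly when the number of aggregators is $o(N^{2-1/\alpha})$.

Section II reviews earlier work and Section III gives the model. Section IV characterizes the efficient assignments and finds the capacity. Section V treats markets beyond capacity, and Section VI concludes.

## II. Related Literature

Paying a source according to the reports of its peers goes back to peer prediction [5]. Cai, Daskalakis and Papadimitriou [2] introduced the leave-one-out contracts used here, and showed that they achieve the social optimum for one aggregator.

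The game with several aggregators is due to [1], [3]. Wadhwa and Dong [4] showed that standard refinements do not remove its multiplicity of equilibria. Other models of data markets with many participants concentrate on exchange, externalities between buyers, or pricing [6]–[8].

The closest work is [1, Sec. V], which defines the game for a fixed assignment of sources to aggregators and leaves the identification of desirable assignments open. It states that efficiency still requires all off-diagonal coupling coefficients to vanish. Theorem 1 below amends this: only coefficients on pairs of sources with two common buyers matter. We know of no earlier bounds on the size of an efficient market, or on the best price of anarchy over all assignments.

Our combinatorial tools have their own history. The private pairs defined below are "own subsets" in the theory of cover-free families [9], and Frankl and Füredi [10] solved the related packing problem asymptotically for sets of fixed size. We use the induced matching theorem of Ruzsa and Szemerédi [11]. Part 2 of Theorem 2 is a direct application of a construction of Alon, Moitra and Sudakov [12]. The last count in Lemma 3 is akin to the problem, solved by Chakraborti and Loh [13], of minimizing the number of edges when every vertex lies in a large clique.

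## III. Data Market Preliminaries

### A. Overview

We use the model of [1, Sec. V] with unbounded effort. We set its competition parameters to zero, so that aggregators interact only through the sources.

Let $\mathcal S$ be a set of $N$ sources and $\mathcal B$ a set of $M$ aggregators. An *assignment* gives each $b\in\mathcal B$ a set $S_b\subseteq\mathcal S$ of sources to buy from. A *contract* is a pair $(s,b)$ with $s\in S_b$. We write
$$\mathcal B_s=\{b:s\in S_b\},\qquad r_s=|\mathcal B_s|,\qquad \mathcal B_{ls}=\mathcal B_l\cap\mathcal B_s .$$
Sources with $r_s=0$ are idle and are omitted from all costs.

Given the assignment, the aggregators announce their payment rules. The sources then choose efforts, and each sends one reading to all of its buyers.

### B. Strategic Data Sources

Source $s$ chooses an effort $e_s\ge0$ and reports $y_s=f(x_s)+\varepsilon_s$. The noises are independent and centered, with variances $v_s=\sigma_s^2(e_s)$. The source maximizes its expected payment minus its effort.

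**Assumption 1.** Each $\sigma_s$ is nonnegative, strictly decreasing, convex and twice continuously differentiable.

**Assumption 2.** The unknown $f$ lies in a linear space $\mathcal H$ of dimension $d\le N$. Evaluation at any $d$ of the queries $x_s$ is a bijection from $\mathcal H$ to $\mathbb R^d$.

Assumption 2 holds for polynomial regression at distinct real points and for linear regression in general position. *Mean estimation* is the case where $\mathcal H$ consists of the constants.

### C. Structure of Payment Contracts

For each $l\in S_b$, aggregator $b$ has a *benchmark* $\hat f^b_{-l}$, which estimates $f(x_l)$ from the readings in $S_b\setminus l$. She pays source $l$ the amount
$$c_l^b-a_l^b\big(y_l-\hat f^b_{-l}\big)^2. \tag{1}$$
We call $a_l^b\ge0$ the *slope* of the contract. In [1], the benchmark is the estimator of $b$ applied without the reading of $l$. An estimator may use a different rule for each list of queries, so we treat the benchmarks as a design choice made together with the assignment.

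As in [1], we require separability, but not linearity.

**Assumption 3.** For every $f\in\mathcal H$ and all independent centered noises with variances $v_s>0$, the estimation loss of $b$ is $\sum_{s\in S_b}\gamma_s^bv_s$, and
$$\mathbb E\big(\hat f^b_{-l}-f(x_l)\big)^2=\sum_{s\in S_b\setminus l}\xi^b_{ls}v_s .$$
Here $\gamma_s^b>0$ and $\xi^b_{ls}\ge0$ are constants. For each source that is not idle, the total demand $\boldsymbol\gamma_s=\sum_{b\in\mathcal B_s}\gamma_s^b$ is at least $\underline a_s:=-1/(\sigma_s^2)'(0)$.

We call $s$ a *referee* of the contract $(l,b)$ if $\xi^b_{ls}>0$. The expected payment under this contract is
$$\mathrm p_l^b=c_l^b-a_l^b\Big(v_l+\sum_{s\in S_b\setminus l}\xi^b_{ls}v_s\Big). \tag{2}$$

**Lemma 1.** *For every contract $(l,b)$ and every $h\in\mathcal H$,*
$$|h(x_l)|\le\sum_{s\in S_b\setminus l}\sqrt{\xi^b_{ls}}\,|h(x_s)|.$$
*In particular, every contract has at least $d$ referees.*

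*Proof.* Write $h_s=|h(x_s)|$ and $\omega_s=\sqrt{\xi^b_{ls}}$, and assume $h_l>0$. Take Gaussian noise and $f=th$ with $t\in\mathbb R$ unknown. Estimating $f(x_l)$ is then a normal mean problem. Its minimax risk is $h_l^2/\sum_s(h_s^2/v_s)$, read as infinite if the sum vanishes [14, Ch. 5]. Hence
$$h_l^2\le\Big(\sum_s h_s^2/v_s\Big)\Big(\sum_s\omega_s^2v_s\Big).$$
Set $v_s=(h_s+\eta)/(\omega_s+\eta)$ and let $\eta\downarrow0$ to obtain the inequality.

If there were fewer than $d$ referees, Assumption 2 would give an $h$ that vanishes at all of them and has $h(x_l)=1$. This contradicts the inequality. ∎

### D. The Game Between the Aggregators

Put $\mathbf a_s=\sum_{b\in\mathcal B_s}a_s^b$. By (2), the dominant strategy of source $s$ is to minimize $\mathbf a_s\sigma_s^2(e)+e$. The function $\sigma_s^2$ is strictly convex and its derivative tends to zero. So for $\mathbf a_s\ge\underline a_s$ the effort solves $(\sigma_s^2)'(e_s)=-1/\mathbf a_s$, and it increases strictly and continuously with $\mathbf a_s$. The inverse function $\varphi_s$ of $\sigma_s^2$ is convex, and
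$$e_s=\varphi_s(v_s),\qquad \varphi_s'(v_s)=-\mathbf a_s .$$

Anticipating these efforts, aggregator $b$ chooses $(c^b,a^b)$ to solve
$$\min\ \sum_{s\in S_b}\big(\gamma_s^bv_s+\mathrm p_s^b\big)\quad\text{s.t.}\quad \sum_{j\in\mathcal B_s}\mathrm p_s^j\ge e_s,\quad \mathrm p_s^b\ge0,\quad \mathbf a_s\ge\underline a_s,\quad a_s^b\ge0\qquad(s\in S_b). \tag{3}$$
A generalized Nash equilibrium, or simply an *equilibrium*, is a profile at which every aggregator solves (3).

The optimality conditions involve one multiplier $\theta_s^b$ for each contract:
$$\theta_s^ba_s^b\ \ge\ \gamma_s^b+\sum_{l\in S_b\setminus s}\theta_l^b\sum_{j\in\mathcal B_{ls}\setminus b}a_l^j\xi^j_{ls}. \tag{4}$$

**Lemma 2.**

1. *Every equilibrium satisfies (4) for some multipliers in $(0,1]$. In particular, $a_s^b\ge\gamma_s^b$.*
2. *Suppose nonnegative slopes and multipliers in $(0,1]$ satisfy (4) with equality, and every source that is not idle has a buyer with multiplier one. Then some equilibrium has these slopes.*

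*Proof.* Fix $b$ and the contracts of her rivals. Through her slopes she chooses $v=(v_s)_{s\in S_b}$ from a product of intervals, and she can always decrease each coordinate. With the cheapest feasible constants $c^b$, her cost is
$$F(v)=\sum_{s\in S_b}\big(\gamma_s^bv_s+\max\{0,g_s(v)\}\big),\qquad g_s(v)=\varphi_s(v_s)-\sum_{j\in\mathcal B_s\setminus b}\mathrm p_s^j(v).$$
Each $g_s$ is convex. At the current profile,
$$\frac{\partial g_s}{\partial v_s}=-a_s^b,\qquad \frac{\partial g_l}{\partial v_s}=\sum_{j\in\mathcal B_{ls}\setminus b}a_l^j\xi_{ls}^j\quad(l\ne s).$$
For $\theta\in[0,1]^{S_b}$ put $F_\theta=\sum_s(\gamma_s^bv_s+\theta_sg_s)$. Then $F=\max_\theta F_\theta$, and (4) says that $\nabla F_\theta\le0$.

At an equilibrium, $F$ has a nonnegative derivative in each direction $u\le0$. Therefore $\max_\theta\nabla F_\theta\cdot u\ge0$. The minimax theorem, applied on $\{u\le0:\sum_s u_s=-1\}$, gives a single $\theta$ with $\nabla F_\theta\le0$. Its entries are positive because $\gamma_s^b>0$. This proves part 1.

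For part 2, note that $\mathbf a_s\ge\boldsymbol\gamma_s\ge\underline a_s$. Choose the constants so that, in expectation, the buyers of $s$ with multiplier one share the cost $e_s$ equally and the others pay zero. This profile is feasible, and at it the cost of $b$ equals $F=F_\theta$. The convex function $F_\theta\le F$ has zero gradient there, so the profile minimizes $F$. ∎

**Definition 1.** An equilibrium is *regular* if it satisfies (4) with equality and with all multipliers equal to one.

Under full sharing these equations are the Leontief system of [1], so the regular equilibria are the ones described there. That derivation sets aside the constraints $\mathrm p_s^b\ge0$, and other equilibria can exist. We assume regularity only where we say so.

For a given assignment, the *social cost* is $\sum_s(\boldsymbol\gamma_s\sigma_s^2(e_s)+e_s)$. The *price of anarchy* $\mathrm{PoA}$ of an equilibrium is its social cost divided by the minimum over all efforts. The equilibrium is *efficient* if $\mathrm{PoA}=1$. Comparing the social cost with the objective of each source shows that this holds exactly when $\mathbf a_s=\boldsymbol\gamma_s$ for all $s$.

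## IV. Efficient Equilibria in the Data Market

### A. Conditions for Social Efficiency

**Definition 2.** A pair of distinct sources $\{l,s\}$ is *private to $b$* if $\mathcal B_{ls}=\{b\}$.

Both members of a private pair may have many buyers. The requirement is only that nobody else buys both.

**Theorem 1.**

1. *Fix the assignment and the benchmarks. An efficient equilibrium exists if and only if $\{l,s\}$ is private to $j$ whenever $s$ is a referee of $(l,j)$. In that case every regular equilibrium is efficient.*
2. *An assignment admits benchmarks with an efficient equilibrium if and only if, for each contract $(l,b)$, source $l$ lies in at least $d$ pairs private to $b$.*

We call the assignments in part 2 *efficient*. The condition does not depend on the demands or the effort functions, and it is preserved when aggregators are removed.

For a small example, let three aggregators estimate a mean, each from a different pair of three sources. Every reading is sold twice and every $\xi^b_{ls}$ is positive. Yet all pairs are private, so there is an efficient equilibrium.

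*Proof of Theorem 1.* Suppose the condition in part 1 holds. Then the double sum in (4) vanishes, so regular equilibria have $a_s^b=\gamma_s^b$ and are efficient. One exists by Lemma 2.

Suppose instead that $\xi^j_{ls}>0$ and $b\in\mathcal B_{ls}\setminus j$. In any equilibrium, (4) gives $a_s^b>\gamma_s^b$, and every other slope is at least the corresponding demand. Thus $\mathbf a_s>\boldsymbol\gamma_s$.

Necessity in part 2 now follows from Lemma 1. For sufficiency, let $\hat f^b_{-l}$ be the value at $x_l$ of the function in $\mathcal H$ that interpolates the readings of $d$ private partners of $l$. This benchmark is linear and unbiased, hence separable. ∎

The choice of benchmarks matters a great deal. With the leave-one-out sample mean, every pair in $S_b$ must be private, so two aggregators share at most one source. If all sets have size $k>\sqrt N$, the standard count
$$M^2k^2/N\le\sum_sr_s^2\le Mk+M(M-1)$$
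gives $M\le N(k-1)/(k^2-N)$. This is bounded when $k$ is proportional to $N$.

### B. The Capacity of the Market

Let $M_d(N,k)$ be the largest $M$ for which some efficient assignment has $|S_b|\ge k$ for all $b$. Define
$$\Phi(N,k)=\sum_{i\ge1}(N-ik)_+ .$$

**Theorem 2.** *Fix $d\ge1$ and $\epsilon>0$. Asymptotic statements refer to $N\to\infty$.*

1. *For all $N$ and $k$, $M_d(N,k)\le N(N-1)/(dk)$.*
2. *If $k\to\infty$ and $k\le N^{1-\epsilon}$, then $M_d(N,k)=(1-o(1))N^2/(dk)$.*
3. *If $\epsilon N\le k\le N$, then $M_d(N,k)=\Phi(N,k)/d+o(N)$.*

In part 2, the average reading is sold about $N/d$ times, however large $k$ is within that range. In part 3, it is sold at most about half as often, even when $k/N$ is a very small constant. Indeed, $k\Phi$ counts the edges of a complete multipartite graph with parts of size $k$ and one remainder, so $k\Phi\le\binom N2$.

The upper bound in part 3 rests on the following lemma, which we use again in Section V. Call a contract $(l,b)$ *verifiable* if $l$ lies in at least $d$ pairs private to $b$.

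**Lemma 3.** *Fix $d$ and $C$. An assignment with $M\le CN$ and all $|S_b|\ge k$ has at most $k\Phi(N,k)/d+o(N^2)$ verifiable contracts. The error is uniform over $k$ and over assignments.*

*Proof.* Let $V$ be the number of verifiable contracts. Let each verifiable contract $(l,b)$ choose $d$ pairs that contain $l$ and are private to $b$.

*Step 1: few pairs are chosen twice.* Take a maximal matching $T_b$ among the pairs chosen by the contracts of $b$. A private pair inside $S_b$ can only be private to $b$. Hence each $T_b$ is an induced matching in the graph $\bigcup_jT_j$. Theorem 4 in the Appendix gives $\sum_b|T_b|=o(N^2)$.

Keep the pairs chosen by those contracts $(l,b)$ for which $T_b$ does not cover $l$. These pairs are distinct for different $b$ by privacy, and for the same $b$ by maximality of $T_b$. Thus at least $dV-o(N^2)$ distinct pairs are kept.

*Step 2: most kept pairs avoid certain sets.* Fix $\delta>0$. As long as some $S_b$ contains at least $\delta N$ sources not covered by previously selected sets, select it. This gives at most $1/\delta$ sets $S_{b_1},S_{b_2},\dots$. Let $n_i$ be the number of sources first covered by $S_{b_i}$. Let $U$ be the set left uncovered, and put $u=|U|$.

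Each selected set contains at most $dN$ kept pairs. Since $|S_b\cap U|<\delta N$ for every $b$, the set $U$ contains at most $dC\delta N^2$ kept pairs. Let $P$ be the number of pairs of sources contained neither in $U$ nor in a selected set. Then
$$dV\le P+dC\delta N^2+dN/\delta+o(N^2).$$
As $\delta$ is arbitrary, it remains to show that $P\le k\Phi$.

*Step 3: counting the remaining pairs.* The set $S_{b_i}$ contains $\frac12\big(n_i(2|S_{b_i}|-n_i)-n_i\big)$ pairs that include a newly covered source. These families of pairs are disjoint from one another and from the pairs inside $U$. Since $\sum_in_i+u=N$,
$$2P\le N^2-\sum_in_i\big(2|S_{b_i}|-n_i\big)-u^2. \tag{5}$$

For an integer $n$, let $t$ be its distance to the nearest multiple of $k$, and put $\psi(n)=t(k-t)$. The function $t(k-t)$ is increasing and concave on $[0,k/2]$ and vanishes at zero. So $\psi$ is even and subadditive, which gives
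$$\psi(u)\le\psi(N)+\sum_i\psi(n_i).$$
Because $|S_{b_i}|\ge\max\{k,n_i\}$, we have
$$n_i(2|S_{b_i}|-n_i)\ge kn_i+n_i|k-n_i|\ge kn_i+\psi(n_i).$$
Also $u^2\ge ku-\psi(u)$. Substituting these bounds in (5) yields $2P\le N^2-kN+\psi(N)$.

Finally, write $N=qk+\rho$ with $0\le\rho<k$. Both $N^2-kN+\psi(N)$ and $2k\Phi$ equal $q^2k^2+2qk\rho-qk^2$. ∎

*Proof of Theorem 2.* **Part 1.** Each contract $(l,b)$ needs $d$ ordered pairs $(l,s)$ private to $b$. No ordered pair serves two contracts, so $dkM\le N(N-1)$.

**Part 2.** Form $n=\lfloor N/d\rfloor$ disjoint blocks of $d$ sources. By Theorem 5 in the Appendix, some graph on the blocks has $(1-o(1))n^2/2$ edges, partitioned into $O(n^{1+\epsilon/2})$ induced matchings. Cut these matchings into pieces of exactly $\lceil k/(2d)\rceil$ edges. This discards $O(kN^{1+\epsilon/2})=o(N^2)$ edges and leaves $(1-o(1))N^2/(dk)$ pieces.

For each piece, let one aggregator buy all the blocks that the piece covers. The pieces are induced and edge-disjoint, so no other aggregator buys both ends of one of her edges. Each of her sources therefore has $d$ private partners in the block matched to its own.

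**Part 3.** By part 1, $M\le N/\epsilon$. An efficient assignment has at least $Mk$ verifiable contracts, so Lemma 3 gives the upper bound.

For the lower bound, cut $\mathcal S$ into consecutive intervals $I_1,I_2,\dots$ of length $k-d$, the last possibly shorter. There are $O(1)$ intervals. Cut each into blocks of $d$ sources, leaving fewer than $d$ over. For each $I_i$ and each block $Q$ in a later interval, let one aggregator buy $I_i\cup Q$. This gives at least $\Phi/d-O(1)$ aggregators, each with exactly $k$ sources.

A pair with one source in $I_i$ and one in $Q$ determines both $i$ and $Q$, so it is private. For large $N$ both $I_i$ and $Q$ have at least $d$ members, and the assignment is efficient. ∎

## V. Markets Beyond Capacity

Theorem 2 concerns exact efficiency. To measure the loss in larger markets, we now specialize to a symmetric model.

**Assumption 4.** The task is mean estimation. Each aggregator averages exactly $k\ge3$ readings, and all demands $\gamma_s^b$ have a common value $\gamma$. Each source has $\sigma_s^2(e)=(1+e)^{-\alpha}$, where $\alpha>0$ and $\gamma\ge1/\alpha$.

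The case $\alpha=1$ describes a source whose effort buys independent repeated measurements. Define
$$\tau=\frac1{1+\alpha},\qquad R=k^{\tau}\Big(\frac M{N^2}\Big)^{\max\{\tau,\,1-\tau\}}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $\alpha$ and $\epsilon$.

**Theorem 3.** *Let Assumption 4 hold, fix $\alpha>0$ and $\epsilon\in(0,1)$, and let $N$ be sufficiently large.*

1. *If $k\le(1-\epsilon)N$ and $\epsilon N^2/k\le M\le\epsilon^2N^2/5$, then some assignment and benchmarks have a regular equilibrium with $\mathrm{PoA}-1\lesssim R$.*
2. *If $M\ge(1+\epsilon)N^2/k$, then for all assignments and benchmarks, every equilibrium has $\mathrm{PoA}-1\gtrsim R$.*
3. *If $k\ge\epsilon N$ and $M\ge\Phi(N,k)+\epsilon N$, then for all assignments and benchmarks, every regular equilibrium has $\mathrm{PoA}-1\gtrsim R$.*

Thus $R$ is the order of the least possible loss, from just above capacity up to a quadratic number of aggregators. The market cannot grow much further, since Lemma 5 below shows that no equilibrium exists when $M>4N^2$.

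The exponent changes at $\alpha=1$ because the best design changes. For $\alpha<1$, the refereeing is best spread over many sources. For $\alpha>1$, it is best concentrated on few.

### A. Reformulation of the Price of Anarchy

Write $\mathbf a_s=\gamma(r_s+z_s)$, where $z_s\ge0$ by Lemma 2. The source responds with $1+e_s=(\alpha\mathbf a_s)^\tau$. Its term in the social cost is therefore
$$(\alpha\gamma)^\tau\big[\alpha^{-1}r_s(r_s+z_s)^{\tau-1}+(r_s+z_s)^\tau\big]-1.$$
At $z_s=0$ this has order $(\alpha\gamma r_s)^\tau$, because $\alpha\gamma r_s\ge1$. The derivative of the bracket in $z_s$ is $\tau z_s(r_s+z_s)^{\tau-2}$. Hence
$$\mathrm{PoA}-1\asymp\frac{\sum_sD_s}{\sum_sr_s^\tau},\qquad D_s=\tau\int_0^{z_s}t(r_s+t)^{\tau-2}\,dt. \tag{6}$$
Bounding the integrand gives
$$\tfrac\tau2z_s^2(r_s+z_s)^{\tau-2}\le D_s\le z_s^\tau. \tag{7}$$
In particular, $D_s\gtrsim z_s^\tau$ whenever $z_s\gtrsim r_s$.

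Let $\bar r=Mk/N$. By concavity, $\sum_sr_s^\tau\le N\bar r^\tau$. Define
$$W_1=N(\bar r^2/N)^\tau,\qquad W_2=(M/N)(Nk^2)^\tau. \tag{8}$$
Then $N\bar r^\tau R$ equals $W_1$ if $\tau\ge\frac12$, and equals $W_2$ if $\tau\le\frac12$.

### B. Assignments with Hubs

*Proof of Theorem 3, part 1.* Put $n=\lfloor\epsilon N/2\rfloor$, so that $n\le M\le n^2$. Reserve $n$ sources as *hubs* and $n$ others as *tags*. From the rest, form $q=\lfloor(N-2n)/k\rfloor$ disjoint *pools* of size $k-2$. We have $q\ge1$ and $q\asymp N/k$.

Choose an integer $\nu$ with $M/n\le\nu\le n$, and number all objects from zero. Aggregator $b$ buys hub $\lfloor b/\nu\rfloor$, tag $b\bmod\nu$, and pool $b\bmod q$. Her hub and tag form a private pair. She uses the reading of the hub as the benchmark for the pool and the tag, and the reading of the tag as the benchmark for the hub.

Let $\lambda_b\le\nu/q$ be the number of other aggregators with the same hub and pool as $b$. Give her pool and tag contracts the slope $\gamma$, and her hub contract the slope $\gamma(1+(k-2)\lambda_b)$. Pool members are never referees, and hub–tag pairs are private. So these slopes satisfy (4) with equality and unit multipliers, and Lemma 2 gives a regular equilibrium.

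Only the $\lceil M/\nu\rceil\le 2M/\nu$ hubs in use can have $z_s>0$. For these, $z_s\le k\nu^2/q\lesssim k^2\nu^2/N$. By (7),
$$\sum_sD_s\lesssim\frac M\nu\Big(\frac{k^2\nu^2}N\Big)^\tau .$$
This has order $W_1$ for $\nu=\lceil M/n\rceil$, and order $W_2$ for $\nu=n$.

There are $q(k-2)\gtrsim N$ pool members, each with $r_s\ge\lfloor M/q\rfloor\gtrsim\bar r$. Hence $\sum_sr_s^\tau\gtrsim N\bar r^\tau$, and (6) completes the proof. ∎

### C. Lower Bounds for All Assignments

Fix an assignment, benchmarks and an equilibrium, with multipliers as in Lemma 2. Lemma 1 with $h\equiv1$ lets us choose, for each contract $(l,j)$, weights $w_{ls}^j\ge0$ on $s\in S_j\setminus l$ such that
$$\sum_sw_{ls}^j=1,\qquad (w^j_{ls})^2\le\xi^j_{ls}.$$
Put $\tilde a_s^b=\theta_s^ba_s^b/\gamma$. Then $1\le\tilde a_s^b\le a_s^b/\gamma$, and (4) gives
$$\tilde a_s^b\ge1+\sum_{l\in S_b\setminus s}\ \sum_{j\in\mathcal B_{ls}\setminus b}\frac{\theta_l^b}{\theta_l^j}\,\tilde a_l^j\,(w^j_{ls})^2. \tag{9}$$

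For $J\subseteq\mathcal B$ define
$$m_{ls}^J=\sum_{j\in J\cap\mathcal B_{ls}}w_{ls}^j,\qquad u_s^J=\sum_{l\ne s}m^J_{ls}.$$
Thus $u_s^J$ is the total weight that the aggregators in $J$ place on $s$ as a referee. We omit the superscript when $J=\mathcal B$. Each aggregator distributes a total weight of $k$, so $\sum_su_s=Mk$.

The first lemma says that heavily used referees receive large slopes.

**Lemma 4.** *For all $J$ and $s$,*
$$\sum_{b\in J\cap\mathcal B_s}(\tilde a_s^b-1)\ge(u_s^J)^2/N-u_s^J.$$

*Proof.* Sum (9) over $b\in J\cap\mathcal B_s$, retain only the terms with $j\in J$, and use $\tilde a_l^j\ge1$. For fixed $l$, each unordered pair $\{b,j\}\subseteq J\cap\mathcal B_{ls}$ contributes at least
$$\frac{\theta_l^b}{\theta_l^j}(w^j_{ls})^2+\frac{\theta_l^j}{\theta_l^b}(w^b_{ls})^2\ge2w^j_{ls}w^b_{ls}.$$
These contributions total at least $(m^J_{ls})^2-m^J_{ls}$. Now sum over $l$ and apply the Cauchy–Schwarz inequality. ∎

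The second lemma says that many aggregators cannot concentrate their slopes on a small set of sources. Write $A^b=\sum_{s\in S_b}\tilde a_s^b$.

**Lemma 5.** *For any $H\subseteq\mathcal S$, at most $4N|H|$ aggregators satisfy $\sum_{s\in H\cap S_b}\tilde a_s^b\ge A^b/2$. In particular, $M\le4N^2$.*

*Proof.* Let $J$ be the set of these aggregators, and assume it is nonempty. For $l\ne s$ and $j\in J\cap\mathcal B_{ls}$, define
$$\pi_{ls}^j=\frac{\theta_l^j/A^j}{\sum_{b\in J\cap\mathcal B_{ls}}\theta_l^b/A^b},\qquad \Pi^j=\sum_{l\in H\cap S_j}\ \sum_{s\in S_j\setminus l}\pi^j_{ls}.$$
For each ordered pair $(l,s)$ the numbers $\pi^j_{ls}$ sum to at most one. So $\sum_{j\in J}\Pi^j\le N|H|$.

Divide (9) by $A^b$, and sum over $b\in J$ and $s\in S_b$. Retaining the terms with $j\in J$ and $l\in H$, we obtain
$$|J|\ge\sum_{j\in J}\ \sum_{l\in H\cap S_j}\frac{\tilde a_l^j}{A^j}\sum_{s\in S_j\setminus l}(w^j_{ls})^2\Big(\frac1{\pi^j_{ls}}-1\Big).$$
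Since the weights sum to one, Cauchy–Schwarz shows that the innermost sum is at least $1/\Pi^j-1$. For each $j$, the coefficients $\tilde a_l^j/A^j$ sum to a number in $[\frac12,1]$. Therefore
$$2|J|\ge\sum_{j\in J}\frac1{2\Pi^j}\ge\frac{|J|^2}{2N|H|}.$$
This proves the first claim. Taking $H=\mathcal S$ proves the second. ∎

*Proof of Theorem 3, parts 2 and 3.* By (6) and (8), it suffices to prove $\sum_sD_s\gtrsim W_1$ when $\tau\ge\frac12$, and $\sum_sD_s\gtrsim W_2$ when $\tau<\frac12$.

*Step 1: a fixed fraction of the weight causes distortion.* We find $\delta\in(0,1)$, depending only on $\epsilon$, and numbers $0\le u_s'\le u_s$ such that
$$\bar r\ge\delta N,\qquad\sum_su_s'\ge\delta Mk,\qquad z_s\ge\frac{(u_s')^2}{2N}. \tag{10}$$

In part 2, take $u_s'=(u_s-N)_+$. Then $\bar r\ge N$ and $\sum_su_s'\ge Mk-N^2\ge\epsilon Mk/2$. The last inequality in (10) follows from Lemma 4 with $J=\mathcal B$.

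In part 3, we may assume $Mk<2N^2$, since otherwise the hypothesis of part 2 holds. Then $M\le2N/\epsilon$, and also $\bar r\ge\epsilon^2N$. Let $u_s'$ be the sum of $m_{ls}$ over those $l$ with $|\mathcal B_{ls}|\ge2$. By Lemma 3 with $d=1$, the number of contracts that are not verifiable is at least
$$k(M-\Phi)-o(N^2)\ge\epsilon^2N^2/2\ge\epsilon^2Mk/4.$$
Each of them contributes its whole unit weight to $\sum_su_s'$. By regularity we may take all multipliers equal to one. Summing (9) over $b\in\mathcal B_s$ and applying Cauchy–Schwarz twice gives
$$z_s\ge\sum_{l:|\mathcal B_{ls}|\ge2}(|\mathcal B_{ls}|-1)\sum_{j\in\mathcal B_{ls}}(w^j_{ls})^2\ge\frac12\sum_{l:|\mathcal B_{ls}|\ge2}m_{ls}^2\ge\frac{(u_s')^2}{2N}.$$
So (10) holds in both cases, and we treat them together from here on.

*Step 2: the case $\tau\ge\frac12$.* Let
$$G=\{s:u_s'\ge\tfrac\delta4\max\{r_s,\bar r\}\}.$$
Sources outside $G$ contribute at most $\delta Mk/2$ to $\sum_su'_s$, so $\sum_{s\in G}u_s'\ge\delta Mk/2$. For $s\in G$, (10) gives $z_s\ge\delta^3r_s/32$. By (7) and (10),
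$$D_s\gtrsim N^{-\tau}(u_s')^{2\tau-1}\,u_s'\qquad(s\in G). \tag{11}$$
This holds for every $\tau$. If $\tau\ge\frac12$, we use $u_s'\gtrsim\bar r$ on $G$ to conclude that
$$\sum_sD_s\gtrsim N^{-\tau}\bar r^{2\tau-1}Mk=W_1.$$

*Step 3: the case $\tau<\frac12$ with dispersed weight.* Put $\Lambda=256/\delta$. Let $K$ be a constant that is sufficiently large in terms of $\delta$, and set
$$H=\{s:u_s>KNk\},\qquad\text{so that}\qquad |H|\le\frac M{KN}.$$
Suppose $\sum_{s\in H}u_s<\delta Mk/4$. Then $\sum_{s\in G\setminus H}u_s'\ge\delta Mk/4$. Since $2\tau-1<0$, (11) gives
$$\sum_sD_s\gtrsim N^{-\tau}(Nk)^{2\tau-1}Mk=W_2.$$

*Step 4: concentrated weight forces large slopes.* We may now assume $\sum_{s\in H}u_s\ge\delta Mk/4$. Each aggregator distributes a weight of $k$, so at least $\delta M/8$ aggregators each place a weight of at least $\delta k/8$ on $H$. Let $J$ consist of those among them with $A^b<\Lambda k^2$.

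Suppose $|J|\ge\delta M/16$. Then $X=\sum_{s\in H}u_s^J$ satisfies $X\ge|J|\delta k/8\ge\delta^2Mk/128$. Summing Lemma 4 over $H$ and applying Cauchy–Schwarz gives
$$\sum_{b\in J}A^b\ge\frac{X^2}{N|H|}-X\ge|J|\,\frac{\delta k}8\Big(\frac{K\delta^2k}{128}-1\Big)\ge|J|\Lambda k^2,$$
by the choice of $K$. This contradicts the definition of $J$. Hence at least $\delta M/16$ aggregators have $A^b\ge\Lambda k^2$.

*Step 5: the large slopes reach many sources.* Let
$$E=\{s:z_s\ge r_s\},\qquad H'=\{s\in E:z_s>Nk^2\}.$$
By (7), $D_s\gtrsim z_s^\tau$ on $E$. If $|H'|\ge\delta M/(128N)$, the sources in $H'$ already give $\sum_sD_s\gtrsim W_2$.

Otherwise, Lemma 5 shows that at most $\delta M/32$ aggregators have half or more of $A^b$ on $H'$. By Step 4, at least $\delta M/32$ aggregators then have more than $\Lambda k^2/2$ outside $H'$. Since $r_s+z_s\ge\sum_{b\in\mathcal B_s}\tilde a_s^b$,
$$\sum_{s\notin H'}(r_s+z_s)\ge\frac{\delta\Lambda}{64}Mk^2=4Mk^2.$$
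Sources outside $E$ contribute at most $2Mk$ to this sum, and $r_s+z_s\le2z_s$ on $E$. So $\sum_{s\in E\setminus H'}z_s\ge Mk^2$. It follows that
$$\sum_sD_s\gtrsim\sum_{s\in E\setminus H'}z_s^\tau\ge(Nk^2)^{\tau-1}Mk^2=W_2.\qquad∎$$

### D. Conditions for Approximate Efficiency

**Corollary 1.** *Let Assumption 4 hold with $k=\lceil cN\rceil$, where $c\in(0,1)$ and $\alpha$ are fixed, and let $N\to\infty$. Put $\phi(c)=\sum_{i\ge1}(1-ic)_+$.*

1. *Suppose $\alpha\le1$. If $\limsup M/N<\phi(c)$, efficient regular equilibria are attainable for large $N$. If $\liminf M/N>\phi(c)$, the price of anarchy of all regular equilibria is bounded away from one.*
2. *Suppose $\alpha>1$. Equilibria with $\mathrm{PoA}\to1$ are attainable if and only if $M=o(N^{2-1/\alpha})$. They can then be taken to be regular.*

*Proof.* Below capacity, use the construction for part 3 of Theorem 2. If $\alpha\le1$, then $R=(Mk/N^2)^\tau$. This is bounded below above capacity, so part 3 of Theorem 3 gives the first claim.

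If $\alpha>1$, then $R$ has order $(M/N^{2-1/\alpha})^{1-\tau}$. Sufficiency follows from the efficient construction when $M\le\phi(c)N/2$, and from part 1 of Theorem 3 otherwise. Necessity follows from part 2 of Theorem 3, because $N^{2-1/\alpha}/N\to\infty$. ∎

Regularity cannot be dropped from part 3 of Theorem 3. To see this, split $N=2n$ sources into two halves, with $n\ge2$. For each half $P$ and each $s\notin P$, let one aggregator buy $P\cup\{s\}$. She benchmarks the members of $P$ against $s$, and benchmarks $s$ against the mean of $P$. Here $M=2n$, while $\Phi=n-1$.

Give her contracts with $P$ slope $a$ and multiplier one. Give her contract with $s$ slope $a'$ and multiplier $n^{-1/2}$. Equality in (4) reads
$$a=\gamma+n^{-1/2}a,\qquad n^{-1/2}a'=\gamma+a'/n .$$
The solution is $a=\gamma/(1-n^{-1/2})$ and $a'=\sqrt n\,a$. Lemma 2 gives an equilibrium with $r_s=n+1$ and $z_s=O(\sqrt n)$. By (6), $\mathrm{PoA}-1=O(1/N)=o(R)$. In this equilibrium, each aggregator pays her single outside source nothing in expectation.

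## VI. Closing Remarks

Under leave-one-out contracts, the scarce resource in a data market is the set of pairs of sources. A reading can be sold many times without distortion, provided that each comparison between two readings is available to only one buyer. We found the resulting capacity for small and for large purchases. For symmetric mean estimation, we also found the order of the least welfare loss beyond it.

Three questions remain open. The first is where, between $k=N^{1-\epsilon}$ and $k=\epsilon N$, the capacity loses its factor of two. Step 1 of Lemma 3 ties this to the possible size of the induced matchings in dense Ruzsa–Szemerédi graphs. The second is the analogue of Theorem 3 for $d>1$. The third is whether aggregators who choose their own sources and referees would arrive at good assignments.

## Appendix: Results on Induced Matchings

A matching in a graph is *induced* if no other edge of the graph joins two of its vertices.

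**Theorem 4** (Ruzsa and Szemerédi [11]; see also [12, Sec. 3.1]). *Fix $C$. A graph on $N$ vertices whose edge set is a union of at most $CN$ induced matchings has $o(N^2)$ edges.*

**Theorem 5** (Alon, Moitra and Sudakov [12]). *Fix $\eta>0$. As $n\to\infty$, there are graphs on $n$ vertices with $\binom n2-o(n^2)$ edges, whose edges can be partitioned into $O(n^{1+\eta})$ induced matchings.*

Theorem 2.6 in the arXiv version of [12] gives this for $n=C^m$, where $C$ depends on $\eta$ and $m\ge2C$ is even. Consecutive such values of $n$ differ by the factor $C^2$. The statement for all $n$ follows by deleting vertices.
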